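# On the dimension of the set of realization functions of local minima for artificial neural networks with ReLU activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibragimov, Jentzen, Kröger, and Riekert showed that the risk of a shallow artificial neural network (ANN) with rectified linear unit (ReLU) activation and a Lipschitz continuous target function can have a curve of realization functions of non-global local minimum points. We ask how large the Hausdorff dimension of this set of functions can be.

Our first main result concerns one-dimensional input and $h$ hidden neurons. It shows that the maximal dimension lies between $\lceil h/3\rceil$ and $\lceil (h+2)/3\rceil$, so that it equals $n$ at width $3n-2$. For $h\ge2$ the lower bound is attained by piecewise affine target functions, both with global and with non-global minimum points. Hence the known finiteness theorem for piecewise polynomial targets and one hidden neuron fails at every larger width.

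Our second main result concerns input dimension $d$. The maximal dimension is always of order $dh$. It equals $(d-1)h+1$ for local minimum points if $d\ge 2h-1$, and it equals $dh-1$ for critical points if $2\le h\le 2^d$.

**Contents.** 1 Introduction. 2 Realization functions of critical points. 3 On upper bounds for one-dimensional input. 4 On cubes of realization functions of global minimum points. 5 On upper bounds for multidimensional input. 6 On lower bounds for multidimensional input.

## 1 Introduction

In the training of shallow ReLU ANNs, the risk of a bounded gradient flow trajectory converges under suitable assumptions to the risk of a critical point (see Jentzen & Riekert [11]). It is therefore natural to ask how many different functions the critical points, and in particular the local minimum points, can realize.

For univariate affine targets all critical points are known (see Cheridito et al. [3]). Non-global local minimum points occur in student-teacher problems (see Safran & Shamir [15] and Zimmermann et al. [17]), and they can occupy many risk levels (see Jentzen & Riekert [12]). Huang et al. [9] construct a polynomial target for which they form exponentially many connected components. Dimensions of sets of minimum points and critical points in the *parameter space* are studied, e.g., in [5, 6, 7, 16]. Such dimensions include redundancies of the parametrization, such as rescalings and inactive neurons. In the related theory of splines with free knots, Barrow et al. [1] and Chow [4] give uniqueness criteria as well as targets with more than one best approximation.

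The closest earlier work is Ibragimov et al. [10]. Its Theorem 1.1 provides a Lipschitz target with uncountably many realization functions of non-global local minimum points. For every input dimension and every width, the functions constructed there form a single curve and use one active neuron. Its Theorem 1.2 shows that for one input, one hidden neuron, and a continuous piecewise polynomial target there are only finitely many realization functions of critical points.

This raises the question of how many independent directions a family of realization functions of local minimum points can have. We are not aware of earlier work on this question.

To state the results, let $d,h\in\mathbb N$ and $Q=[0,1]^d$. Other cubes are covered by an affine change of variables. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and norm of $L^2(Q)$, and let $\mathcal A$ be the space of affine functions on $\mathbb R^d$. For $w\in\mathcal A$ write $w_+=\max\{w,0\}$ and $\chi_w=\mathbf 1_{\{w>0\}}$. For $f\in C(Q)$ and $\theta=(c,v,w)\in\mathbb R\times\mathbb R^h\times\mathcal A^h$ the realization function and the risk are
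$$\mathcal N^\theta=c+\sum_{i=1}^h v_i(w_i)_+\in C(Q),\qquad \mathcal R_f(\theta)=\|\mathcal N^\theta-f\|^2 .$$
We call $\theta$ a *critical point* if $r=\mathcal N^\theta-f$ satisfies
$$\langle r,1\rangle=\langle r,(w_i)_+\rangle=v_i\langle r,\varphi\chi_{w_i}\rangle=0\qquad(1\le i\le h,\ \varphi\in\mathcal A).\tag{1.1}$$
These are the zeros of the generalized gradient, and every local minimum point is critical [10, Propositions 2.4 and 2.11].

Let $\mathcal C(f)$ and $\mathcal L(f)$ be the sets of realization functions of critical points and of local minimum points, respectively. Let $\mathcal L_\delta(f)$ consist of those elements of $\mathcal L(f)$ whose risk exceeds $\delta+\inf\mathcal R_f$. By $\dim$ we mean Hausdorff dimension, where $C(Q)$ carries the supremum norm.

**Theorem 1.1.** *Let $d=1$, $h\in\mathbb N$, $\delta\in(0,\infty)$. Then*

1. *every Lipschitz continuous $f\colon[0,1]\to\mathbb R$ satisfies $\dim\mathcal L(f)\le\dim\mathcal C(f)\le\lceil (h+2)/3\rceil$,*
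2. *if $h\ge2$, there is a continuous piecewise affine $f$ for which the set of realization functions of global minimum points is bi-Lipschitz equivalent to $[0,1]^{\lceil h/3\rceil}$, and*
3. *if $h\ge2$, there is a continuous piecewise affine $f$ with $\dim\mathcal L_\delta(f)\ge\lceil h/3\rceil$.*

The bounds agree if $h\equiv1 \pmod 3$ and differ by one otherwise. Items 2 and 3 show that the restriction to one hidden neuron in [10, Theorem 1.2] is necessary, even if the target is itself a shallow ReLU ANN. For best approximation by linear splines with $h\ge2$ free knots, the same arguments give the exact value $\lceil h/3\rceil$ (see Corollary 4.4).

The second main result shows that the factor $1/3$ disappears when the input dimension is large compared to the width. In this regime local minimum points and critical points obey different formulas.

**Theorem 1.2.** *Let $d,h\in\mathbb N$, and let $D_{\min}$ and $D_{\rm crit}$ be the suprema of $\dim\mathcal L(f)$ and $\dim\mathcal C(f)$ over all Lipschitz continuous $f\colon Q\to\mathbb R$. Then*

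1. *$d\lceil h/3\rceil\le D_{\min}\le D_{\rm crit}\le\max\{d,dh-1\}$,*
2. *if $2\le h\le2^d$, then $D_{\rm crit}=dh-1$ and $D_{\min}\ge(d-1)h+1$, and*
3. *if $d\ge2h-1$, then $D_{\min}=(d-1)h+1$.*

*The upper bounds hold for all continuous targets. For every $\delta\in(0,\infty)$ the lower bounds for $D_{\min}$ remain true with $\mathcal L_\delta(f)$ in place of $\mathcal L(f)$.*

We do not know the exact values in the cases where these bounds differ.

Section 2 collects elementary facts about critical points. Sections 3 and 4 prove the upper bound and the lower bounds in Theorem 1.1. Sections 5 and 6 do the same for Theorem 1.2.

## 2 Realization functions of critical points

In this section we bring realization functions of critical points into a normal form (Lemma 2.2) and show that they are determined by their hyperplanes (Lemma 2.3). Lemma 2.4 produces the risk gap $\delta$ in both main results.

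### 2.1 ANNs with regular parameters

**Setting 2.1.** Use the notation of Section 1 and let $f\in C(Q)$. Identify $\mathcal A$ with $\mathbb R^{d+1}$ and let $S$ be its unit sphere. Call $w\in\mathcal A$ *regular* if it takes both signs on $Q$, and write $H_w=\{w=0\}$. Call a tuple $(w_1,\dots,w_k)$ regular if its entries are regular and their hyperplanes are distinct. Call $\theta=(c,v,w)$ regular if $w$ is regular and all $v_i\neq0$.

For a regular tuple the sum $\mathcal A+\mathcal A\chi_{w_1}+\dots+\mathcal A\chi_{w_k}$ is direct in $L^2(Q)$, because each hyperplane crosses a small ball in $Q$ which the others miss. On the set of regular $w$, the map $w\mapsto\chi_w\in L^1(Q)$ is locally Lipschitz continuous, and $w\mapsto w_+\in L^2(Q)$ is $C^1$ with derivative $\varphi\mapsto\varphi\chi_w$.

We use freely that Hausdorff dimension is stable under countable unions and is not increased by locally Lipschitz maps. Our constructions rely on the identity
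$$\|N-f\|^2=\|f\|^2-\|T\|^2+\|N-T\|^2+2\langle T-f,N\rangle\qquad(N,T\in L^2(Q)).\tag{2.1}$$

### 2.2 A normal form

**Lemma 2.2 (Normal form).** *Assume Setting 2.1, let $\theta$ be a critical point, and let $N=\mathcal N^\theta$. Then there are $k\in\{0,\dots,h\}$, a space $E\in\{\mathbb R,\mathcal A\}$, $e\in E$, a regular tuple $w\in S^k$, and $v_1,\dots,v_k\ne0$ such that*
$$N=e+\sum_{i=1}^kv_i(w_i)_+,\qquad N-f\ \perp\ E+\sum_{i=1}^k\mathcal A\chi_{w_i}.\tag{2.2}$$
*If $\theta$ is not regular, one can take $k\le h-1$.*

*Proof of Lemma 2.2.* Discard the neurons with $v_i=0$ or with $w_i\le0$ on $Q$. Suppose that a remaining $w_i$ is nonnegative on $Q$, or that two remaining ones are negative multiples of each other. Then (1.1) gives $N-f\perp\mathcal A$, and we take $E=\mathcal A$. Otherwise take $E=\mathbb R$.

Absorb the affine neurons into $e$. Merge neurons with the same hyperplane, using $(-w)_+=w_+-w$ where necessary. Finally normalize and drop terms with coefficient zero. If $\theta$ is not regular, at least one neuron disappears. ∎

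**Lemma 2.3 (Dependence on the hyperplanes).** *Assume Setting 2.1, fix $k$ and $E$, and let $Y\subseteq S^k$ be a set of regular tuples. Then the functions $N$ which satisfy (2.2) with $w\in Y$ form a set of dimension at most $\dim Y$. In particular, $\dim\mathcal C(f)\le dh$, and the realization functions of non-regular critical points form a set of dimension at most $d(h-1)$.*

*Proof of Lemma 2.3.* By (2.2), $N$ is the orthogonal projection of $f$ onto $E\oplus\bigoplus_i\mathcal A\chi_{w_i}$. Write this projection as $e+\sum_i\varphi_i\chi_{w_i}$. The normal equations are invertible and their entries are locally Lipschitz in $w$. Hence $e$ and the $\varphi_i$ are locally Lipschitz in $w$. Since $\varphi_i=v_iw_i$ and $w_i\in S$, so are the $v_i$ and $N\in C(Q)$. The last assertion follows from Lemma 2.2. ∎

### 2.3 Making local minimum points non-global

**Lemma 2.4 (Risk gap).** *Assume Setting 2.1, let $\delta>0$, and let $M$ be a set of regular local minimum points of $\mathcal R_f$. Assume that some closed ball $B\subseteq Q$ of positive radius misses all hyperplanes of all elements of $M$. Then there is a continuous piecewise affine $g$ such that $\mathcal N^\theta\in\mathcal L_\delta(f+g)$ for all $\theta\in M$.*

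*Proof of Lemma 2.4.* Choose a continuous piecewise affine $\psi\neq0$ with support in $B$ and $\psi\perp\mathcal A$. For $K>0$ we have
$$\mathcal R_{f+K\psi}(\theta)=\mathcal R_f(\theta)-2K\langle\psi,\mathcal N^\theta\rangle+C_K$$
with $C_K$ independent of $\theta$. Near $M$ all realization functions are affine on $B$, so the middle term vanishes. The elements of $M$ thus remain local minimum points.

The functions $w_+$ span a dense subspace of $C(Q)$ [14]. Hence some $\vartheta$ satisfies $\langle\psi,\mathcal N^\vartheta\rangle>0$. For $\theta\in M$ we obtain
$$\mathcal R_{f+K\psi}(\theta)-\mathcal R_{f+K\psi}(\vartheta)\ge2K\langle\psi,\mathcal N^\vartheta\rangle-\mathcal R_f(\vartheta).$$
This exceeds $\delta$ for large $K$. Take $g=K\psi$. ∎

## 3 On upper bounds for one-dimensional input

In this section we prove item 1 of Theorem 1.1. The linearized equations for critical points form a three-term recursion for the motion of the kinks, a structure familiar from free-knot splines (cf. [1]). The recursion degenerates at kinks where the residual vanishes. Lemma 3.2 shows that Lipschitz continuity of $f$ supplies a replacement equation at these kinks. In Proposition 3.3 we conclude that one parameter controls three consecutive kinks.

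### 3.1 The equations for critical points

For $g\in C([0,1])$ let $(Ig)(x)=\int_0^x(x-y)g(y)\,dy$, so that $(Ig)''=g$.

**Setting 3.1.** Assume Setting 2.1 with $d=1$ and $f$ Lipschitz continuous. Fix $k\ge1$ and $E$. For $N$ as in (2.2) use the following notation.

- The kinks are $q_1<\dots<q_k$, and $q_0=0$, $q_{k+1}=1$.
- On $[q_j,q_{j+1}]$ the function $N$ equals $\ell_j\in\mathcal A$, which has slope $m_j$. The slope jumps are $s_i=m_i-m_{i-1}\ne0$.
- We put $o_i=1$ if the function $w_i$ with zero $q_i$ is increasing, and $o_i=0$ otherwise. Moreover, $o_0=0$, $o_{k+1}=1$, and $\Delta_j=o_{j+1}-o_j$.
- We put $r=N-f$, $\lambda=(Ir)(1)$, and $Z=\{i\in\{1,\dots,k\}\colon r(q_i)=0\}$.

Fix $(o_i)$ and $Z$, and let $X\subseteq\mathbb R^{3k+3}$ be the set of all vectors $z=(\lambda,q_1,\dots,q_k,\ell_0,\dots,\ell_k)$ which arise in this way.

The orthogonality in (2.2) gives $(Ir)'(q_i)=0$ and $(Ir)(q_i)=o_i\lambda$ for $0\le i\le k+1$. Integration by parts yields
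$$\int_{q_j}^{q_{j+1}}(\ell_j-f)\varphi\,dx=-\Delta_j\lambda\varphi'\qquad(0\le j\le k,\ \varphi\in\mathcal A).\tag{3.1}$$
If $E=\mathcal A$, then $\lambda=0$. If $E=\mathbb R$, only the decreasing $w_i$ contribute to $m_0$. In that case $m_0=-\sum_i(1-o_i)s_i$, and summation by parts turns this into
$$\sum_{j=0}^k\Delta_jm_j=0.\tag{3.2}$$

### 3.2 Limit directions

The set $X$ need not be a manifold, so we work with secants. A *limit direction* at $z\in X$ is a limit $\dot z$ of unit vectors $(z_\nu-z_\nu')/|z_\nu-z_\nu'|$, where $z_\nu\ne z'_\nu$ lie in $X$ and tend to $z$.

Suppose that a linear map $\pi\colon\mathbb R^{3k+3}\to\mathbb R^n$ annihilates no limit direction at any point of $X$. By compactness of the unit sphere, $\pi|_X$ is then locally bi-Lipschitz onto its image. Hence $\dim X\le n$.

**Lemma 3.2 (Propagation rules).** *Assume Setting 3.1 and let $\dot z$ be a limit direction. Put $u_i=r(q_i)\dot q_i$ for $1\le i\le k$ and $u_0=u_{k+1}=0$. Then*
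$$\dot\ell_i(q_i)-\dot\ell_{i-1}(q_i)=-s_i\dot q_i,\tag{3.3}$$
$$\int_{q_j}^{q_{j+1}}\dot\ell_j\varphi\,dx=u_j\varphi(q_j)-u_{j+1}\varphi(q_{j+1})-\Delta_j\dot\lambda\varphi'\qquad(\varphi\in\mathcal A).\tag{3.4}$$
*If $\dot\lambda=0$, then $u\ne0$, and the following rule holds for $1\le i\le k$.*

*(R) If $\dot q_i=0$ and at least one of the conditions $u_{i-1}=0$, $u_{i+1}=0$, $i\in Z$ holds, then $u_{i-1}=u_i=u_{i+1}=0$.*

*Proof of Lemma 3.2.* The equations $\ell_i(q_i)=\ell_{i-1}(q_i)$ and (3.1) are $C^1$ in $z$ and hold on $X$. So $\dot z$ satisfies their linearizations (3.3) and (3.4).

Let $\dot\lambda=0$. Solving (3.4) gives
$$\dot\ell_j(q_j)=\frac{4u_j+2u_{j+1}}{q_{j+1}-q_j},\qquad\dot\ell_j(q_{j+1})=-\frac{2u_j+4u_{j+1}}{q_{j+1}-q_j}.\tag{3.5}$$
If $u=0$, then all $\dot\ell_j$ vanish, and by (3.3) all $\dot q_i$ vanish. This contradicts $|\dot z|=1$.

Now let $\dot q_i=0$. Then $u_i=0$, and (3.3) and (3.5) give
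$$-\frac{2u_{i-1}}{q_i-q_{i-1}}=\dot\ell_i(q_i)=\frac{2u_{i+1}}{q_{i+1}-q_i}.$$
This proves (R) under either of the first two conditions. If $i\in Z$, then $\ell_i(q_i)=f(q_i)$ throughout $X$. Taking difference quotients yields
$$|\dot\ell_i(q_i)+m_i\dot q_i|\le\operatorname{Lip}(f)|\dot q_i|=0.$$
Thus $\dot\ell_i(q_i)=0$, which proves (R) under the third condition. ∎

### 3.3 The dimension estimate

**Proposition 3.3.** *Let $d=1$, let $f$ be Lipschitz continuous, and fix $k\ge0$ and $E$. The functions $N$ satisfying (2.2) form a set of dimension at most $\lceil k/3\rceil$ if $E=\mathcal A$, and at most $\lceil(k+2)/3\rceil$ if $E=\mathbb R$.*

*Proof of Proposition 3.3.* For $k=0$ there is one such function. For $k\ge1$ the function $N=\ell_0+\sum_is_i(\cdot-q_i)_+$ is locally Lipschitz in $z$. It therefore suffices to bound $\dim X$ for each of the finitely many choices of $(o_i)$ and $Z$. Recall that $u_i=0$ for $i\in Z$, and that $u_i=0$ implies $\dot q_i=0$ for $i\notin Z$.

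*Step 1: One mark for three kinks.* Consider a triple $\{i,i+1,i+2\}\cap\{1,\dots,k\}$ with $1\le i\le k$. Mark the index $i+1$ if $i<k$ and $\{i,i+1\}$ meets $Z$. Otherwise mark $i$. We claim that $u$ vanishes on the triple whenever $\dot\lambda=0$, $u_{i-1}=0$, and $\dot q$ vanishes at the mark.

If the mark is $i+1$, then $u_i=0$ or $i+1\in Z$, so (R) applies at $i+1$. If the mark is $i$, then (R) at $i$ gives $u_i=u_{i+1}=0$. If in addition $i<k$, then $i+1\notin Z$. Hence $\dot q_{i+1}=0$, and (R) at $i+1$ gives $u_{i+2}=0$. The mirror image of this marking works from right to left.

*Step 2: The general count.* Cover $\{1,\dots,k\}$ from the left by $\lceil k/3\rceil$ consecutive triples. Let $\pi$ record $\lambda$ and the marked kinks. If $\pi\dot z=0$, then Step 1 and induction give $u=0$, contrary to Lemma 3.2. Hence $\dim X\le\lceil k/3\rceil+1$.

For $E=\mathcal A$ the coordinate $\lambda=0$ can be omitted. For $E=\mathbb R$ the bound equals $\lceil(k+2)/3\rceil$ unless $k\equiv1\pmod3$.

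*Step 3: The case $E=\mathbb R$, $k=3n-2$.* Let $J=\{1,4,\dots,k\}$. Suppose first that some $i\in J$ belongs to $Z$ or has a neighbor in $\{1,\dots,k\}\setminus Z$. Cover the indices below $i$ by triples from the left, and those above $i$ by triples from the right. Let $\pi$ record $\lambda$ and the $n-1$ marked kinks.

If $\pi\dot z=0$, then $u_j=0$ for all $j\neq i$. Also $u_i=0$, either because $i\in Z$ or by (R) at the neighbor outside $Z$. This contradicts Lemma 3.2, so $\dim X\le n$.

In the remaining case $Z=\{1,\dots,k\}\setminus J$. Let $\pi$ record the $n$ kinks with index in $J$, and suppose that $\pi\dot z=0$. Then $u=0$. Take $\varphi=\dot\ell_j$ in (3.4), sum over $j$, and use (3.2) to obtain
$$\sum_j\int_{q_j}^{q_{j+1}}\dot\ell_j^{\,2}\,dx=-\dot\lambda\sum_j\Delta_j\dot m_j=0.$$
So all $\dot\ell_j$ vanish, and $\dot q=0$ by (3.3). Since $\sum_j\Delta_j=1$, equation (3.4) also gives $\dot\lambda=0$. This contradicts $|\dot z|=1$, and again $\dim X\le n$. ∎

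Lemma 2.2 and Proposition 3.3 prove item 1 of Theorem 1.1.

## 4 On cubes of realization functions of global minimum points

In this section we prove items 2 and 3 of Theorem 1.1. Lemma 4.1 provides two profiles whose peak can slide while the mass, the first moment, and the norm stay fixed. A sliding profile with constant mean and norm already appears in [10, Lemma 4.2]. The profiles below vanish outside a bounded interval and also have a constant first moment, so several of them can move independently. Proposition 4.3 constructs the target.

### 4.1 Two sliding profiles

For $q\in(-1,1)$ let $T_q\colon\mathbb R\to\mathbb R$ interpolate the points
$$\Big(-\frac{q+3}2,\,0\Big),\quad\Big(q,\,\frac43\Big),\quad\Big(\frac{3-q}2,\,0\Big)$$
linearly and vanish elsewhere. For $q\in(1,3)$ let $U_q\colon[0,\infty)\to\mathbb R$ interpolate the points
$$\Big(0,\,-\frac{2(q+1)}q\Big),\quad\Big(q,\,\frac{(q-1)^2}q\Big),\quad\Big(\frac{2q}{q-1},\,0\Big)$$
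linearly and vanish elsewhere. We call the kink at $q$ the *peak* and the other kinks *feet*. Thus $T_q$ has two feet and $U_q$ has one. The slope jump is negative at the peak and positive at the feet.

**Lemma 4.1.** *The profiles satisfy the following identities.*

| $F_q$ | $\int F_q$ | $\int xF_q$ | $\int F_q^2$ | $G(q)=\int(q-x)_+F_q$ | $F_q(q)-G''(q)$ |
|---|---|---|---|---|---|
| $T_q$ | $2$ | $0$ | $16/9$ | $(q+1)^2/2$ | $1/3$ |
| $U_q$ | $-2$ | $0$ | $16/3$ | $(q^3-6q^2-3q)/6$ | $1/q$ |

*In both cases $\int_{x<q}F_q=G'(q)$.*

*Proof of Lemma 4.1.* The graph of $T_q$ is a triangle with base $3$ and height $4/3$. The abscissas of its vertices sum to zero, and its rising side lies over an interval of length $3(q+1)/2$. This gives all claims for $T_q$.

The two pieces of $U_q$ lie over intervals of lengths $q$ and $q(3-q)/(q-1)$. Their integrals are $(q^2-4q-1)/2$ and $(q-1)(3-q)/2$. Their first moments are $q^2(q-3)/3$ and $q^2(3-q)/3$. The integrals of their squares are
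$$\frac{4(q+1)^2-2(q+1)(q-1)^2+(q-1)^4}{3q}\quad\text{and}\quad\frac{(q-1)^3(3-q)}{3q}.$$
These formulas give all claims for $U_q$. ∎

### 4.2 ANNs with independently moving peaks

**Setting 4.2.** Let $d=1$, $h\ge2$, and $n=\lceil h/3\rceil$. Let $\mathcal S_h$ be the set of continuous piecewise affine functions on $[0,1]$ with at most $h$ kinks.

By affine changes of the variable $x$, place $3n-h\in\{0,1,2\}$ copies of $U_2$ at the ends of $[0,1]$, with the point $0$ sent to the endpoint. Place $h-2n$ copies of $T_0$ in the interior, so that all $n$ supports are disjoint. Let $p\in(0,1)^n$ list the peaks. For $t$ near $p$ let $N_t$ be the sum of the profiles after their peaks have been moved to $t_1,\dots,t_n$.

Each $N_t$ has exactly $h$ kinks. It is the realization function of a regular parameter vector of width $h$, since each profile vanishes on one side of all its kinks.

Lemma 4.1 gives the following properties for $t$ near $p$. Here we use that the contribution of one profile to $IN_t$ is affine and independent of $t$ on each side of its support. For a reflected profile we also use $(q-x)_+=(x-q)_++(q-x)$.

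- **(a)** The norm $\|N_t\|$ and the products $\langle N_t,\varphi\rangle$, $\varphi\in\mathcal A$, do not depend on $t$.
- **(b)** There are polynomials $G_j$ of degree at most three with $(IN_t)(t_j)=G_j(t_j)$, $(IN_t)'(t_j)=G_j'(t_j)$, and $N_p(p_j)>G_j''(p_j)$.
- **(c)** For every foot $y$ of $N_p$ there is $L_y\in\mathcal A$, independent of $t$, such that $IN_t\ge L_y$ on a fixed neighborhood of $y$. The functions $IN_t$ and $L_y$ have the same value and derivative at the corresponding foot of $N_t$.

In (c), $L_y$ agrees with $IN_t$ on the adjacent interval where $N_t$ vanishes. The inequality holds because $N_t\ge0$ near $y$.

### 4.3 A piecewise affine target function

**Proposition 4.3.** *Assume Setting 4.2. For all sufficiently small $\varepsilon>0$ there is a continuous piecewise affine $f$ such that the minimizers of $\|N-f\|$ over $N\in\mathcal S_h$ are exactly the functions $N_t$ with $t\in p+[-\varepsilon,\varepsilon]^n$.*

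*Proof of Proposition 4.3.* Put $\eta=\varepsilon^{1/3}$. All implied constants are independent of $\varepsilon$.

*Step 1: The target.* Define
$$g(x)=\begin{cases}\min\{N_p(x),\,G_j''(x)+\varepsilon^{-1}(|x-p_j|-\varepsilon)_+\}&\text{if }|x-p_j|\le2\eta,\\ \min\{N_p(x),\,2\operatorname{Lip}(N_p)(|x-y|-\eta)_+\}&\text{if }|x-y|\le2\eta\text{ for a foot }y,\\ N_p(x)&\text{otherwise.}\end{cases}$$
For small $\varepsilon$ this function is continuous and piecewise affine. Near a peak, $g-N_p$ is bounded and supported in an interval of length $O(\varepsilon)$. Near a foot it is $O(\eta)$ on an interval of length $4\eta$. Hence $\|g-N_p\|=O(\eta^{3/2})$.

The kinks of $N_p$ divide $[0,1]$ into $h+1$ intervals. In the middle third of each, fix two hat functions with disjoint supports. Add multiples of them to $g$ so that the resulting function $f$ makes $f-N_p$ orthogonal to $\mathcal A$ on each interval. Then
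$$\|f-N_p\|=O(\eta^{3/2}),$$
and $If$ and $IN_p$ have the same value and derivative at every kink of $N_p$.

Within distance $\eta$ of a foot we have $f=0$. Within distance $\eta$ of $p_j$ we have $f\ge G_j''$, with equality exactly for $|x-p_j|\le\varepsilon$. Integrating twice and using (b) and (c) gives
$$If=L_y\ \text{ on }[y-\eta,y+\eta],\qquad If\ge G_j\ \text{ on }[p_j-\eta,p_j+\eta].\tag{4.1}$$
In the second relation equality holds exactly on $[p_j-\varepsilon,p_j+\varepsilon]$.

*Step 2: Competitors have nearby kinks.* Let $N\in\mathcal S_h$ satisfy $\|N-f\|\le\|N_p-f\|$. Then $\|N-N_p\|=O(\eta^{3/2})$.

Fix small disjoint closed intervals around the $h$ kinks of $N_p$, independently of $\varepsilon$. On each of them $N_p$ has positive $L^2$-distance from $\mathcal A$. For small $\varepsilon$ the function $N$ therefore has a kink in each interval. Thus it has exactly one in each and no others.

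On the complementary intervals both functions are affine, so their affine pieces differ by $O(\eta^{3/2})$. Each kink is the intersection of two adjacent pieces. Consequently the kinks of $N$ lie within distance $\eta$ of those of $N_p$, and corresponding slope jumps have the same sign.

*Step 3: Comparison.* Let $q_i$ and $s_i$ be the kinks and slope jumps of $N$. Let $t_j$ be the kink near $p_j$. By (a) we have $N_t-f\perp\mathcal A$. Since $N-\sum_is_i(q_i-\cdot)_+$ is affine,
$$\langle N_t-f,N\rangle=\sum_{i=1}^hs_i\,(IN_t-If)(q_i).\tag{4.2}$$
At a peak both factors are nonpositive, by (b) and (4.1). At a foot both are nonnegative, by (c) and (4.1). Hence (2.1) and (a) give
$$\|N-f\|^2\ge\|f\|^2-\|N_p\|^2 .$$
Equality requires $N=N_t$ and $t\in p+[-\varepsilon,\varepsilon]^n$.

Conversely, let $t\in p+[-\varepsilon,\varepsilon]^n$. The feet of $N_t$ then lie within $O(\varepsilon)\le\eta$ of those of $N_p$. So every term in (4.2) vanishes for $N=N_t$, and equality holds. ∎

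*Proof of items 2 and 3 of Theorem 1.1.* All realization functions of width $h$ belong to $\mathcal S_h$, and the $N_t$ are among them. The map $t\mapsto N_t$ is Lipschitz continuous. Conversely, $t$ is a smooth function of the values of $N_t$ at two fixed points in each affine piece. Proposition 4.3 thus proves item 2, and Lemma 2.4 gives item 3. ∎

**Corollary 4.4 (Linear splines with free knots).** *Let $h\ge2$. Over all Lipschitz continuous $f\colon[0,1]\to\mathbb R$, the largest dimension of the set of best $L^2$-approximations of $f$ from $\mathcal S_h$ is $\lceil h/3\rceil$.*

*Proof of Corollary 4.4.* Varying the affine part, the slope jumps, and the kinks shows that every best approximation satisfies (2.2) with $E=\mathcal A$ and $k\le h$. Apply Propositions 3.3 and 4.3. ∎

## 5 On upper bounds for multidimensional input

In this section we prove the upper bounds in Theorem 1.2. They rest on the fact that the off-diagonal blocks of a reduced Hessian do not depend on the target. Proposition 5.1 treats local minimum points and Proposition 5.4 treats critical points. We assume Setting 2.1 throughout.

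### 5.1 The reduced Hessian

By rescaling a regular parameter vector we may assume that $v_i\in\{-1,1\}$. For fixed signs, consider $\frac12\mathcal R_f$ as a function of $(c,w)$ with $w$ regular. Put $V_i=\mathcal A\chi_{w_i}$. Identify a variation $(\gamma,\varphi_1,\dots,\varphi_h)$ of $(c,w)$ with
$$\xi=\gamma+\sum_i\varphi_i\chi_{w_i}\in V=\mathbb R\oplus V_1\oplus\dots\oplus V_h .$$
The first derivative is $\langle r,\xi\rangle$, where $r=\mathcal N^\theta-f$ is continuous. By Leibniz's rule the function is $C^2$, with Hessian
$$\mathcal H(\xi,\xi)=\|\xi\|^2+\sum_i\frac{v_i}{|\nabla w_i|}\int_{H_{w_i}\cap Q}r\varphi_i^2 .$$
The last integrals are taken with respect to surface measure (cf. [10, Section 4.4] for one active neuron).

Let $\sigma_i=(w_i)_+$ and $\Sigma=\operatorname{span}\{1,\sigma_1,\dots,\sigma_h\}\subseteq V$. Let $P$ be the orthogonal projection of $L^2(Q)$ onto $\Sigma^\perp$. The surface terms vanish whenever one argument lies in $\Sigma$. Therefore $\operatorname{rank}\mathcal H=h+1+\rho$, where $\rho$ is the rank of $\mathcal H$ on $PV$, and
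$$\mathcal H(P\xi_i,P\xi_j)=\langle P\xi_i,P\xi_j\rangle\qquad(\xi_i\in V_i,\ \xi_j\in V_j,\ i\ne j).\tag{5.1}$$

Near a critical point with $\rho\ge m$, the implicit function theorem places all critical points in a $C^1$-manifold of dimension $dh-m$. Hence
$$\dim\{\mathcal N^\theta\colon\theta\text{ is regular and critical with }\rho\ge m\}\le dh-m.\tag{5.2}$$

### 5.2 Local minimum points

**Proposition 5.1.** *If $d\ge2h-1$, then $\dim\mathcal L(f)\le(d-1)h+1$.*

*Proof of Proposition 5.1.* By Lemma 2.3, non-regular points contribute dimension at most $d(h-1)\le(d-1)h+1$. By (5.2) it suffices to prove $\rho\ge h-1$ at every regular local minimum point.

Suppose that $\{w_i>0\}$ and $\{w_j>0\}$ overlap in $Q$ for some $i\neq j$. Then $(\varphi,\psi)\mapsto\langle\varphi\chi_{w_i},\psi\chi_{w_j}\rangle$ is positive definite on $\mathcal A$, so it has rank $d+1$. Inserting $P$ changes this form by one of rank at most $h+1$. Thus (5.1) gives $\rho\ge d-h\ge h-1$.

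Otherwise these sets are pairwise disjoint in $Q$. Let $\xi_i\ne0$ be the component of $\chi_{w_i}$ orthogonal to $\sigma_i$. The $\xi_i$ are orthogonal to each other and to all $\sigma_k$, and $\langle\xi_i,1\rangle=\|\xi_i\|^2>0$. Let $e$ be the normalized component of $1$ orthogonal to all $\sigma_k$. For $i\ne j$ we get
$$\mathcal H(P\xi_i,P\xi_j)=-\langle\xi_i,e\rangle\langle\xi_j,e\rangle<0 .$$
The matrix $(\mathcal H(P\xi_i,P\xi_j))_{i,j}$ is thus positive semidefinite with negative off-diagonal entries. By the Perron–Frobenius theorem its smallest eigenvalue is simple. Hence $\rho\ge h-1$. ∎

### 5.3 Critical points

We use the following elementary fact. The integral of a polynomial over a polytope cut out of $Q$ by finitely many affine inequalities is a piecewise rational function of the coefficients, with finitely many semialgebraic pieces. To see this, fix the combinatorial type and a triangulation, and compute the vertices by Cramer's rule.

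**Lemma 5.2 (No sum of squares).** *There is no nonempty open set of regular $w\in\mathcal A$ on which $\|w_+\|^2$ is a finite sum of squares of real rational functions of $w$.*

*Proof of Lemma 5.2.* Write $w(x)=b+a\cdot x$. If $a_1\cdots a_d\ne0$, then repeated integration gives
$$\|w_+\|^2=\frac{2}{(d+2)!\,a_1\cdots a_d}\sum_{e\in\{0,1\}^d}(-1)^{d-e_1-\dots-e_d}\,w(e)_+^{d+2}.$$
Shrink the open set so that the signs of all $w(e)$ are constant. Then $\|w_+\|^2=\Pi(w)/(a_1\cdots a_d)$ there, where $\Pi$ is a homogeneous polynomial of degree $d+2$.

If this rational function is a sum of squares, it is nonnegative on all of $\{a_1\cdots a_d\neq0\}$. Then $\Pi$ vanishes on each hyperplane $\{a_i=0\}$, so it is divisible by $a_1\cdots a_d$. Thus $\|w_+\|^2$ is a quadratic form on the open set. However, its second derivative in $b$ is $2\langle\chi_w,1\rangle$, which is strictly increasing in $b$ for regular $w$. This is a contradiction. ∎

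**Lemma 5.3.** *Let $h\ge2$. Let $Y$ be the set of regular $w\in S^h$ with $PV_i\perp PV_j$ for all $i\ne j$. Then $\dim Y\le dh-1$.*

*Proof of Lemma 5.3.* The set $Y$ is semialgebraic, so it suffices to show that its interior is empty (cf. [2, Section 2.8]). Suppose not. By scaling, the orthogonality relations then hold on a product of open balls $O_1\times\dots\times O_h\subseteq\mathcal A^h$ consisting of regular tuples.

Fix $i$ and all $w_j$ with $j\neq i$. Let $P_i$ be the orthogonal projection onto $\{1,\sigma_j\colon j\ne i\}^\perp$, and put $\tau_i=P_i\sigma_i/\|P_i\sigma_i\|$. The derivative of $\tau_i$ with respect to $w_i$ in the direction $\varphi$ is $P(\varphi\chi_{w_i})/\|P_i\sigma_i\|$. So for $j\ne i$ and $\xi\in V_j$, the number $\kappa=\langle\tau_i,\xi\rangle$ is constant on $O_i$. If $\kappa\ne0$, then
$$\|\sigma_i\|^2=\|\sigma_i-P_i\sigma_i\|^2+\kappa^{-2}\langle\sigma_i,P_i\xi\rangle^2 .$$
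The right side is a sum of squares of scalar products of $\sigma_i$ with fixed piecewise affine functions. These products are rational on a smaller open set, contrary to Lemma 5.2. Hence $\tau_i\perp V_j$ for all $j\neq i$, throughout the product of balls.

Let a bar denote subtraction of the mean. Up to positive factors, the $\tau_i$ form the dual basis of $\bar\sigma_1,\dots,\bar\sigma_h$. The orthogonal projection of any $\xi\in V_j$ onto $\operatorname{span}\{\bar\sigma_k\}$ is therefore a multiple of $\bar\sigma_j$. In other words, the component of $\bar\xi$ orthogonal to $\bar\sigma_j$ is orthogonal to every $\bar\sigma_k$.

The derivatives of $\nu_j=\bar\sigma_j/\|\bar\sigma_j\|$ are components of this kind. Thus $\gamma=\langle\nu_1,\nu_2\rangle$ is constant on $O_1\times O_2$. If $\gamma\ne0$, then
$$\|\sigma_1\|^2=\langle\sigma_1,1\rangle^2+\gamma^{-2}\langle\sigma_1,\nu_2\rangle^2,$$
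again contrary to Lemma 5.2. So $\langle\sigma_1,\sigma_2\rangle=\langle\sigma_1,1\rangle\langle\sigma_2,1\rangle$ on $O_1\times O_2$. Differentiating in $w_1$ and $w_2$ gives
$$\langle\varphi\chi_{w_1},\psi\chi_{w_2}\rangle=\langle\varphi\chi_{w_1},1\rangle\langle\psi\chi_{w_2},1\rangle\qquad(\varphi,\psi\in\mathcal A).$$
The form on the left has rank $0$ or $d+1\ge2$. The form on the right has rank $1$. This is a contradiction. ∎

**Proposition 5.4.** *If $h\ge2$, then $\dim\mathcal C(f)\le dh-1$.*

*Proof of Proposition 5.4.* Non-regular critical points are covered by Lemma 2.3. Regular ones with $\rho\ge1$ are covered by (5.2). If $\rho=0$, then (5.1) shows that the normalized tuple $w$ lies in $Y$, and Lemmas 2.3 and 5.3 apply. ∎

## 6 On lower bounds for multidimensional input

In this section we complete the proof of Theorem 1.2. Lemma 6.1 allows us to prescribe the scalar products of the target with all neurons near a given one. Its proof uses the classical plane wave decomposition of solutions of the wave equation (cf. John [13]). We apply it to neurons at the corners of $Q$ in Proposition 6.2 and to tent functions in Proposition 6.3. Corner neurons and corrections of finitely many moments are also used by Huang et al. [9], there to construct nondegenerate minima.

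### 6.1 Target functions with prescribed scalar products

**Lemma 6.1.** *Let $w^*\in\mathcal A$ be regular and let $O\subseteq(0,1)^d$ be an open set which meets $H_{w^*}$. Let $\beta$ be real analytic and positively homogeneous of degree one on a conic neighborhood of $w^*$. Let $\mathfrak m\colon\mathcal A\to\mathbb R$ be linear. Then there is a Lipschitz continuous $g$ with compact support in $O$ such that*
$$\langle g,\varphi\rangle=\mathfrak m(\varphi)\ \text{ for all }\varphi\in\mathcal A,\qquad\langle g,w_+\rangle=\beta(w)\ \text{ for all }w\text{ near }w^*.$$

*Proof of Lemma 6.1.* An affine change of variables multiplies all integrals by a constant. We may thus use coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $w^*=x$ and $O\supseteq[-1,1]\times B$, where $B$ is the closed unit ball. Every $w$ near $w^*$ is a positive multiple of $x-p-\xi\cdot y$ with $(p,\xi)$ near $0$. Let $b(p,\xi)$ be the value of $\beta$ at this affine function.

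We first construct a function $\Phi$, vanishing for $y\notin B$, such that $\Phi$, $\partial_x\Phi$, $\partial_x^2\Phi$ are locally Lipschitz continuous and
$$b(p,\xi)=\int_B\Phi(p+\xi\cdot y,\,y)\,dy\qquad\text{for }(p,\xi)\text{ near }0.\tag{6.1}$$
For $d=1$ take $\Phi=b$ near $0$.

For $d\ge2$ introduce four further variables $z\in\mathbb R^4$. The Cauchy–Kovalevskaya theorem [8, Section 4.6] gives an analytic solution $u(p,\xi,z)$ near $0$ of
$$\partial_p^2u=\Delta_{(\xi,z)}u,\qquad u|_{z_1=0}=b,\qquad\partial_{z_1}u|_{z_1=0}=0.$$
Cut off its Cauchy data at $p=0$ to obtain $u_0,u_1\in C_c^\infty(\mathbb R^{d+3})$ which are unchanged near $0$. By finite speed of propagation [8, Section 2.4], the global solution with these data agrees with $u$ near $0$.

Write this solution as a Fourier integral in polar coordinates. With the normalizing constant absorbed into the Fourier transforms, we obtain near $0$ that
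$$u(p,\xi,z)=\int_{\mathbb S^{d+2}}\Psi\big(p+\omega\cdot(\xi,z),\omega\big)\,d\omega,$$
where
$$\Psi(s,\omega)=\operatorname{Re}\int_0^\infty e^{\mathrm its}\big(\hat u_0(t\omega)-\mathrm it^{-1}\hat u_1(t\omega)\big)t^{d+2}\,dt$$
is smooth. Now set $z=0$ and write $\omega=(y,\sqrt{1-|y|^2}\,\nu)$ with $y\in B$ and $\nu\in\mathbb S^3$. Then $d\omega=(1-|y|^2)\,dy\,d\nu$. So (6.1) holds with
$$\Phi(x,y)=(1-|y|^2)\int_{\mathbb S^3}\Psi\big(x,(y,\sqrt{1-|y|^2}\,\nu)\big)\,d\nu .$$
Because of the factor $1-|y|^2$, the extensions by zero of $\Phi$ and of its $x$-derivatives are locally Lipschitz continuous.

Let $\zeta\in C_c^\infty((-1,1))$ have small support and equal $1$ near $0$. Put $g_0=\partial_x^2(\zeta(x)\Phi(x,y))$. Two integrations by parts give $g_0\perp\mathcal A$ and
$$\int g_0(x,y)(x-s)_+\,dx=\zeta(s)\Phi(s,y).$$
By (6.1) we get $\langle g_0,w_+\rangle=\beta(w)$ near $w^*$. Finally add a smooth function with moments $\mathfrak m$ and compact support in $O\cap\{w^*<0\}$. It is orthogonal to $w_+$ for $w$ near $w^*$. ∎

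### 6.2 Neurons at the corners of the cube

**Proposition 6.2.** *Let $h\le2^d$ and $\delta>0$. Then there are Lipschitz continuous $f_1,f_2\colon Q\to\mathbb R$ with $\dim\mathcal L_\delta(f_1)\ge(d-1)h+1$ and $\dim\mathcal C(f_2)\ge dh-1$.*

*Proof of Proposition 6.2.* Choose distinct vertices $e_1,\dots,e_h$ of $Q$. For $a_{ik}$ near $1/3$ consider the functions
$$w_i(x)=1-\sum_{k=1}^d\frac{|x_k-e_{ik}|}{a_{ik}},$$
which are affine on $Q$. Their positive multiples fill a neighborhood of the function $w_i^*$ obtained for $a_{ik}=1/3$. The functions $\hat\sigma_i=(w_i)_+/\|(w_i)_+\|$ have disjoint supports.

Put $\mu(w)=\langle w_+,1\rangle/\|w_+\|$ and $\mu_i=\mu(w_i)$. By scaling, $\mu_i$ and $\|(w_i)_+\|$ are positive constants times $(a_{i1}\cdots a_{id})^{1/2}$. The Cauchy–Schwarz inequality gives $\mu_i^2\le a_{i1}\cdots a_{id}<2^{-d}$, so $h\mu_i^2<1$.

Choose small balls $O_i\subseteq(0,1)^d$ which meet $H_{w_i^*}$ and on whose closures all $w_j^*$ with $j\ne i$ are negative. We rescale the outer weights and write the ANNs under consideration as $N=c+\sum_iv_i\hat\sigma_i$. If all $v_i\ne0$, the $a_{ik}$ are smooth functions of the values of $N$ at finitely many fixed points, namely the center of $Q$ and $d+1$ points near each $e_i$. So it suffices to count dimensions in the variables $a_{ik}$.

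*Local minimum points.* Lemma 6.1 gives functions $g_i\perp\mathcal A$, supported in $O_i$, with
$$\langle g_i,\hat\sigma_i\rangle=\phi_i:=(1-h\mu_i^2)^{1/2}.$$
For $f=\sum_ig_i$, expanding the square gives
$$\|N-f\|^2=\|f\|^2-h+\sum_{i=1}^h\Big[\frac1h(c+hv_i\mu_i)^2+(v_i\phi_i-1)^2\Big].$$
The sum vanishes if $\mu_1=\dots=\mu_h$, $v_i=1/\phi_i$, and $c=-h\mu_1/\phi_1$. These parameters are therefore local minimum points. The $h-1$ independent conditions on the $a_{ik}$ define a manifold of dimension $(d-1)h+1$. Apply Lemma 2.4 to a small piece of it to obtain $f_1$.

*Critical points.* Let $\mu^*=\mu(w_i^*)$. Lemma 6.1 gives functions $g_i$, supported in $O_i$, with $\langle g_i,1\rangle=\mu^*$ and $\langle g_i,\hat\sigma_i\rangle=1$. For $f_2=\sum_ig_i$ we have
$$\|N-f_2\|^2=\|f_2\|^2-h+c^2+2c\sum_i(v_i\mu_i-\mu^*)+\sum_i(v_i-1)^2 .$$
The gradient vanishes if $c=0$, all $v_i=1$, and $\sum_i\mu_i=h\mu^*$. The last equation defines a manifold of dimension $dh-1$. ∎

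### 6.3 Tent functions

**Proposition 6.3.** *Let $d,h\in\mathbb N$ and $\delta>0$. Then there is a Lipschitz continuous $f\colon Q\to\mathbb R$ with $\dim\mathcal L_\delta(f)\ge d\lceil h/3\rceil$.*

*Proof of Proposition 6.3.* Proposition 6.2 covers $h=1$, so let $h\ge2$ and $n=\lceil h/3\rceil$. Choose $a\in(0,1/2)$ and $p_1,\dots,p_n\in(0,1)$ such that the intervals $[p_j-a,p_j+a]$ are disjoint. Arrange that exactly $3n-h$ of their endpoints lie outside $[0,1]$ and all others lie in $(0,1)$.

*Step 1: A $d$-parameter family for each tent.* Fix $j$ and put $X_j=(x_1-p_j)/a$. For $(\ell,\tilde\ell)\in\mathcal A^2$ near $(1+X_j,1-X_j)$ let $T=(\min\{\ell,\tilde\ell\})_+$. Consider the map
$$(\ell,\tilde\ell)\mapsto\Big(\langle T,\cdot\rangle|_{\mathcal A},\ \|T\|^2,\ \frac{\ell-\tilde\ell}{|\ell-\tilde\ell|}\Big)\in\mathcal A^*\times\mathbb R\times S$$
between manifolds of dimension $2d+2$. It is real analytic, because each of the two pieces of $T$ lies between two graphs on which $x_1$ is affine in $x_2,\dots,x_d$.

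Consider a variation in the kernel of the derivative at $(1+X_j,1-X_j)$. The last component shows that the variation of $\ell-\tilde\ell$ is a multiple of $X_j$. So on $\{T>0\}$ the variation $\dot T$ agrees with an element of $\mathcal A+\mathbb R|X_j|$, and hence with an element of $\mathcal A+\mathbb RT$. Elsewhere it vanishes almost everywhere. The other components give $\dot T\perp\mathcal A+\mathbb RT$. Thus $\dot T=0$, and the variation is zero.

The inverse function theorem now gives an analytic family of tents $T_{j,w}$, indexed by $w\in S$ near $X_j/|X_j|$. The tent $T_{j,w}$ has its peak on $H_w$. Its norm and its scalar products with $\mathcal A$ do not depend on $w$.

We can write a tent as
$$T=\ell_+-(\ell-\tilde\ell)_++(-\tilde\ell)_+ .$$
Call the middle term the peak neuron and the other two the foot neurons. If $\tilde\ell>0$ on $Q$, omit the last term. If $\ell>0$ on $Q$, first exchange $\ell$ and $\tilde\ell$. A sum of $n$ such tents, one for each $j$, thus uses exactly $h$ neurons.

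*Step 2: The target.* Apply Lemma 6.1 to the homogeneous extension of $w\mapsto\langle T_{j,w},w_+\rangle$. This gives a Lipschitz continuous $g_j$, supported in $\{|X_j|<1/2\}$, such that
$$T_{j,w}-g_j\ \perp\ \mathcal A+\mathbb Rw_+\qquad\text{for all }w\text{ near }X_j/|X_j|.\tag{6.2}$$
Put $f=\sum_jg_j$.

*Step 3: Comparison.* Let $N$ be the realization function of any parameter vector near that of $\sum_j(1-|X_j|)_+$. Choose $w_j$ so that $H_{w_j}$ is the hyperplane of its $j$-th peak neuron, and put $\mathbf T=\sum_jT_{j,w_j}$.

By (6.2), the function $T_{j,w_j}-g_j$ is orthogonal to the outer bias and to the $j$-th peak neuron. It is also orthogonal to the neurons of the other tents, which are affine on a slab containing its support.

Let $v\varphi_+$ be a foot neuron of $N$ belonging to the $j$-th tent, so that $v>0$. Choose the sign such that $(\pm\varphi)_+$ vanishes on the support of $g_j$. Since $\varphi_+-(-\varphi)_+$ is affine,
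$$\langle T_{j,w_j}-g_j,\,v\varphi_+\rangle=v\langle T_{j,w_j},(\pm\varphi)_+\rangle\ge0 .$$
Equality holds if $H_\varphi$ is the corresponding foot of $T_{j,w_j}$. Hence $\langle\mathbf T-f,N\rangle\ge0$. By (2.1),
$$\|N-f\|^2\ge\|f\|^2-\|\mathbf T\|^2,$$
with equality for $N=\mathbf T$. The right side does not depend on $w_1,\dots,w_n$.

So all these sums $\mathbf T$ near the reference function are realization functions of local minimum points. Their $dn$ parameters are smooth functions of finitely many point values of $\mathbf T$. Lemma 2.4 completes the proof. ∎

### 6.4 Proof of the second main result

*Proof of Theorem 1.2.* Item 1 follows from Proposition 6.3, the inclusion $\mathcal L(f)\subseteq\mathcal C(f)$, Lemma 2.3, and Proposition 5.4. Item 2 follows from Propositions 5.4 and 6.2. Since $d\ge2h-1$ implies $h\le2^d$, item 3 follows from Propositions 5.1 and 6.2. The upper bounds used only the continuity of $f$, and the lower bounds for $D_{\min}$ were proved for $\mathcal L_\delta(f)$. ∎
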